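\documentclass[journal]{IEEEtran}
\usepackage{cite,amsmath,amssymb,amsthm,algorithmic,algorithm}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}{Lemma}
\newtheorem{corollary}{Corollary}
\newcommand{\E}{\mathbb{E}}
\newcommand{\PP}{\mathbb{P}}
\newcommand{\w}{\mathbf{w}}
\newcommand{\z}{\mathbf{z}}
\newcommand{\bt}{\boldsymbol{\theta}}

\begin{document}

\title{The Optimal Trade-off Among Time, Uploads and Downloads in Straggler-Tolerant SGD}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
Straggler-tolerant variants of stochastic gradient descent (SGD) trade wall-clock time against messages. We determine the best possible trade-off, up to universal constants, for smooth convex and nonconvex problems with homogeneous data and a parameter server. For arbitrary independent runtime distributions, the entire Pareto frontier of time, uploads and downloads is attained by one synchronous rule: send the model to $W$ workers and wait for $K$ completed blocks of $U$ gradients. The lower bound covers randomized, asynchronous and event-triggered protocols with free cancellations and acknowledgments. For exponential runtimes, the optimal speedup is $\Theta(\min\{W,K(W/K)^{1/U}\})$. We then let the speeds of the $M$ workers vary arbitrarily, and compete with a scheduler that foresees them and spends $\kappa$ messages per step. With enough gradient noise, an upload overhead of order $\lambda\lesssim\log(M/\kappa)$ entails a download overhead of order $\lambda(M/\kappa)^{\Theta(1/\lambda)}$, which a randomized warm-up attains. Unpredictable stragglers therefore cost a factor $\Theta(\log(M/\kappa))$ in total communication.
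\end{abstract}

\begin{IEEEkeywords}
Local SGD, straggler tolerance, communication cost, lower bounds, competitive analysis
\end{IEEEkeywords}

\section{Introduction}
\IEEEPARstart{T}{raining} with a parameter server (PS) consumes both time and communication, and stragglers put the two in conflict. Sending the model to more workers makes it likelier that some finish early, but wastes downloads. Collecting small contributions from slow workers saves time, but wastes uploads.

The STSyn scheme of Zhu, Zhang and Wang \cite{stsyn} manages this conflict with acknowledgments, whose cost is neglected. Every worker keeps computing and signals when it has made $U$ local updates. The $K$th signal ends the round. The scheme is evaluated by wall-clock time and by the number of downloads and uploads, and the effect of $K$ and $U$ on the resulting trade-off is explored experimentally. This leaves a basic question open: \emph{which combinations of time, uploads and downloads can any protocol achieve, and how much is lost by using a rule of this kind?}

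\textbf{Synchronization Rules:} Dutta \emph{et al.} \cite{dutta} analyze waiting for the first $K$ workers or the first $K$ mini-batches. Other schemes fix the duration of a round \cite{anytime}, adapt $K$ \cite{hanna} or $U$ \cite{adacomm}, or let the gradients themselves trigger uploads \cite{lag}. These works analyze particular families of protocols, so they do not exclude a better trade-off outside those families.

\textbf{Lower Bounds on Communication:} Woodworth \emph{et al.} \cite{graph} describe a parallel method by a fixed dependency graph. For periodic synchronization, the convex minimax rate is known up to logarithmic factors \cite{minmax}. The schedule in these results is set in advance. It cannot react to stragglers or to gradients.

\textbf{Lower Bounds on Time:} With free communication, the optimal time is known for fixed speeds \cite{rennala} and for time-varying speeds \cite{universal}. Fixed transmission times are treated in \cite{shadow}. For random runtimes, MindFlayer SGD \cite{mindflayer} obtains upper bounds using timeouts. Begunov and Tyurin \cite{begunov} show that synchronous methods are nearly time-optimal in many regimes. Their lower bound for random runtimes assumes sub-exponential tails, a restriction on the parameters, and zero-respecting algorithms that never cancel a computation. None of these results places a budget on the total number of messages.

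\subsection{Our Contributions}
We answer the question for homogeneous data.
\begin{itemize}
\item First, we characterize the Pareto frontier up to universal constant factors in each of the three resources (Theorem~\ref{t1}). The runtime distributions may differ across workers, have infinite means, or put mass at infinity. The frontier is attained by a synchronous relative of STSyn, which we call BlockSyn. Its parameters $K$, $U$ and $W$ do not depend on the distributions.
\item Second, we give the frontier in closed form for the exponential runtimes of \cite{stsyn} (Corollary~\ref{c1}).
\item Finally, we find the price of not foreseeing arbitrary time-varying speeds (Theorem~\ref{t2}). It is logarithmic in total communication. If uploads must stay within a constant factor, it is polynomial in downloads.
\end{itemize}

The main step of the lower bounds is Lemma~\ref{conv}, which extracts a fast synchronous round from any protocol that makes fast progress with few messages. To measure progress we adapt Ford's threshold logical clocks \cite{ford}. The auxiliary hard functions adapt the chain of \cite{carmon,arjevani} and the smoothed maximum of \cite{guzman,graph}. Our warm-up uses geometrically growing commitment probabilities, an idea of Awerbuch \emph{et al.} \cite{winner}.

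Section II sets up the model, Section III describes BlockSyn, and Section IV states and discusses the results. Section V concludes. The longer proofs are in the appendices.

\textbf{Notations:} Vectors are bold, $\|\cdot\|$ is the Euclidean norm, and $(\cdot)_+$ is the coordinatewise positive part. We write $x\asymp y$ if $x/y$ lies between two positive universal constants.

\section{Problem Formulation}

\subsection{System Model}
A PS and $M$ workers minimize a function $F:\mathbb{R}^d\to\mathbb{R}$ with $L$-Lipschitz gradient. We treat two classes.
\begin{itemize}
\item \emph{Nonconvex:} $F(\mathbf 0)-\inf F\le\Delta$. The error of $\w$ is $\|\nabla F(\w)\|^2$.
\item \emph{Convex:} $F$ is convex and has a minimizer of norm at most $R$. The error of $\w$ is $F(\w)-\inf F$.
\end{itemize}
A \emph{job} computes one unbiased stochastic gradient of $F$ with variance at most $\sigma^2$, using fresh randomness independent of all runtimes. Its query point is fixed when it starts. A worker runs one job at a time, and a cancelled job returns nothing. As in \cite{stsyn}, a worker must first receive a model. Jobs started before its first download are therefore only \emph{probes}, which take time but return no gradient.

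An \emph{upload} may give the PS everything that one worker knows. A \emph{download} may give one worker everything that the PS knows. Both are instantaneous.

We allow a general form of free acknowledgment. A controller observes all completions, and at any moment may ask any agent (a worker or the PS) for \emph{control bits}, which become public. Using these observations and a shared random seed, it schedules all starts, cancellations and messages, and decides when the PS outputs a point. Control bits, query points and the output are arbitrary measurable functions of the public information and of the gradients known to the agent concerned. Asynchronous and event-triggered methods are included.

Simultaneous events are ordered, and bounded time intervals contain finitely many events. A protocol is defined for every $d$. It uses at most $N_{\max}$ gradients and $N_{\max}$ control bits, where $N_{\max}$ is arbitrary but independent of $d$. Some limit is necessary, since otherwise whole models could be sent as control bits.

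We consider two runtime models.

\textbf{Independent Runtimes.} Every job of worker $i$ needs an independent time with law $\mathcal P_i$ on $(0,\infty]$. The laws are arbitrary and known to the protocol.

\textbf{Arbitrary Speeds.} Following \cite{universal}, worker $i$ has a locally integrable speed $v_i\ge0$. A job started at time $t_0$ ends as soon as $\int_{t_0}^t v_i=1$. We call $(v_1,\dots,v_M)$ a \emph{profile}.

\subsection{Preliminaries}
Our \emph{base method} is SGD in the nonconvex case and accelerated SGD in the convex case. With suitable stepsizes, $S$ steps with batch size $B$ give expected error of order at most
\begin{equation}
\frac{L\Delta}{S}+\sigma\sqrt{\frac{L\Delta}{SB}}
\quad\text{and}\quad
\frac{LR^2}{S^2}+\frac{\sigma R}{\sqrt{SB}},
\label{base}
\end{equation}
respectively \cite{ghadimi,lan}. Each method has a state of two vectors, and each step is affine in the gradient estimate. For SGD, the second vector stores the output iterate, whose index is drawn in advance.

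Fix a target error $\epsilon$, and let $c_0$ be the small universal constant chosen in Appendix A. In the nonconvex case set
\begin{equation}
n=\Big\lfloor\frac{c_0L\Delta}{\epsilon}\Big\rfloor,\qquad
b=\max\Big\{1,\Big\lfloor\frac{c_0\sigma^2}{\epsilon}\Big\rfloor\Big\},
\label{nb1}
\end{equation}
and in the convex case set
\begin{equation}
n=\Big\lfloor c_0\sqrt{\frac{LR^2}{\epsilon}}\Big\rfloor,\quad
b=\max\Big\{1,\Big\lfloor\frac{c_0\sigma^2R^2}{n\epsilon^2}\Big\rfloor\Big\}.
\label{nb2}
\end{equation}
We assume that $\epsilon$ is small enough that $n\ge1$. By \eqref{base}, there is a universal integer $\gamma\ge2$ with the following property.

\smallskip
\noindent\textbf{(B)} \emph{With batch size at least $b/2$, a run of at least $\gamma n$ steps has expected error at most $\epsilon$. A run of at least $n/2$ steps has expected error at most $\gamma\epsilon$.}

\subsection{Performance Metrics}
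A protocol is \emph{$\epsilon$-accurate} if its expected error is at most $\epsilon$ on every instance of the class, in every dimension. Its \emph{time}, \emph{uploads} and \emph{downloads} are the expected totals at termination, each taken in the worst case over instances. The communication cost of \cite{stsyn} is the sum of the last two.

\section{Synchronization by Blocks (BlockSyn)}

BlockSyn is given in Algorithm~\ref{alg}. A \emph{block} consists of $U$ completed jobs. Workers acknowledge every block, and the round ends after $K$ acknowledgments.

A worker may follow a \emph{timeout policy}, in the spirit of \cite{luby,mindflayer}. This is a deterministic rule for starting and cancelling jobs, based only on the elapsed time and on the worker's own completions in the current round. Timeouts are used only for independent runtimes. The warm-up is used only for arbitrary speeds, and otherwise $\ell_i=0$.

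\begin{algorithm}[t]
\caption{BlockSyn}
\label{alg}
\begin{algorithmic}
\STATE \textbf{Input:} a set $\mathcal W$ of $W$ workers; integers $K,U,H,J$ with $H=1$ or $K=1$
\FOR{$j=0,\dots,J-1$}
\FOR{each $i\in\mathcal W$ in parallel, until the $K$th acknowledgment of the round}
\STATE Draw $\ell_i$ and warm up with $\ell_iU$ discarded jobs
\STATE Download the state of the base method
\LOOP
\STATE Starting from the downloaded state, use $U$ jobs to take $H$ steps with batch size $\lfloor U/H\rfloor$
\STATE Store the end state and acknowledge
\ENDLOOP
\ENDFOR
\STATE Cancel all running jobs
\STATE Each acknowledging worker uploads the sum of its acknowledged end states
\STATE The PS adopts the average of the $K$ end states
\ENDFOR
\end{algorithmic}
\end{algorithm}

If $H=1$, a round is one step of the base method with batch size $KU$. If $K=1$, it is $H$ local steps by the fastest worker. The timing is independent of the gradient noise, so \eqref{base} applies in both cases. If $W=1$, the worker simulates the PS, and only the first download and the last upload are sent.

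\textit{Merits of BlockSyn:} The scheme combines the acknowledgments of STSyn with the batch counting of $K$-batch-sync SGD \cite{dutta}. A round costs at most $K$ uploads and $W$ downloads, each of two vectors. The two budgets can thus be set separately, and a fast worker can replace several slow ones.

\section{Performance Analysis}

\subsection{The Frontier for Independent Runtimes}
Let the positive integers $C_u$ and $C_d$ be budgets for uploads and downloads. Define
\begin{equation}
\begin{aligned}
p&=\max\Big\{1,\Big\lfloor\frac{n}{32C_u}\Big\rfloor\Big\},& n_1&=\lfloor n/p\rfloor,\\
K_0&=\lceil 32C_u/n_1\rceil,& U&=\lceil pb/(2K_0)\rceil,\\
W&=\min\{M,\lceil16C_d/n_1\rceil\},& K&=\lceil pb/(2U)\rceil.
\end{aligned}
\label{param}
\end{equation}
If at least one upload per step is affordable, then $p=1$. In that case $K_0$ and $W$ are, up to constants, the uploads and downloads available per step, and $KU\asymp b$. With a smaller budget, about $p$ steps share one upload.

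Let $t^\star$ be the infimum, over sets of $W$ workers and over their timeout policies, of the expected time to complete $K$ blocks of $U$ jobs. This quantity concerns a single round and does not involve $F$.

\begin{theorem}\label{t1}
For either problem class, all laws $\mathcal P_1,\dots,\mathcal P_M$ and all budgets, the following hold.
\begin{enumerate}
\item Every $\epsilon$-accurate protocol with at most $C_u$ uploads and $C_d$ downloads has time at least $n_1t^\star/41000$.
\item For every $t>t^\star$, BlockSyn with the parameters \eqref{param} and suitable workers and timeouts is $\epsilon$-accurate, with time $O(n_1t)$, $O(C_u)$ uploads and $O(C_d)$ downloads.
\end{enumerate}
All constants are universal.
\end{theorem}
\begin{proof}
See Appendix C.
\end{proof}

Thus every protocol is matched by BlockSyn in all three resources at once, up to constant factors. In the worst case, asynchrony, adaptive periods and event-triggered uploads offer no larger gain.

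\subsection{Exponential Runtimes}
\begin{corollary}\label{c1}
If all runtimes are exponential with mean $\mu$, then
\begin{equation}
n_1t^\star\asymp\frac{\mu nb}{\min\{W,\;K(W/K)^{1/U}\}}.
\label{expo}
\end{equation}
If also $b\ge M$, the least time of an $\epsilon$-accurate protocol within the budgets is
\begin{equation}
\Theta\left(\frac{\mu nb}{\min\{M,\;1+C_u/n,\;1+C_d/n\}}\right).
\label{simple}
\end{equation}
\end{corollary}
\begin{proof}
See Appendix C.
\end{proof}

\textit{Remark:} One worker needs time $\Theta(\mu nb)$, so the denominators are speedups. For $W>K$, the gain from letting surplus workers race is $(W/K)^{1/U}$. It is linear when $U=1$, and bounded once $U\ge\log(W/K)$. When $b\ge M$, a speedup by a large factor $s$ needs $\Omega(sn)$ uploads even if downloads are free, and $\Omega(sn)$ downloads even if uploads are free.

\subsection{Unpredictable Stragglers}
We now turn to arbitrary speeds. Fix a deadline $T$ and a positive integer $\kappa$. Call a profile \emph{feasible} if some $\epsilon$-accurate protocol, designed for that profile, always stops by time $T$ and has at most $\kappa n$ uploads and $\kappa n$ downloads.

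A protocol that is not told the profile is \emph{$A$-competitive} if, on every feasible profile, it always stops by time $T$ and is $A\epsilon$-accurate. Its message costs are taken in the worst case over feasible profiles. The slack is placed on accuracy because all workers may stop after time $T$.

\begin{theorem}\label{t2}
Let $g=\lfloor\log_2(M/\kappa)\rfloor$, let $\lambda\in\{1,\dots,g\}$, and suppose that $b\ge16\kappa g$. For either problem class, the following hold.
\begin{enumerate}
\item BlockSyn with a randomized warm-up is $\gamma$-competitive, with at most $16\lambda\kappa n$ uploads and
\[
17\lambda\kappa n\,(M/\kappa)^{1/\lambda}
\]
downloads. It does not need to know $T$.
\item For every integer $A\ge1$ there is $c>0$, depending only on $A$, with the following property. If $n,\kappa\ge1/c$ and $\lambda\le cg$, then every $A$-competitive protocol with at most $\lambda\kappa n$ uploads has at least
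\[
c\lambda\kappa n\,(M/\kappa)^{c/\lambda}
\]
downloads.
\end{enumerate}
\end{theorem}
\begin{proof}
See Appendix D.
\end{proof}

\begin{corollary}
Fix an integer $A\ge\gamma$. If $n$, $\kappa$ and $M/\kappa$ are large enough and $b\ge16\kappa g$, the least communication cost of an $A$-competitive protocol is $\Theta(\kappa n\log(M/\kappa))$, with constants depending only on $A$.
\end{corollary}
\begin{proof}
For the upper bound take $\lambda=g$. If the total cost is at most $\lambda\kappa n$ with $\lambda\le cg$, part 2 gives $(M/\kappa)^{c/\lambda}\le1/c$. Hence $\lambda=\Omega(g)$.
\end{proof}

\textit{Remark:} The asymmetry comes from timing. An upload can be chosen after the work is done, whereas a download must be chosen before.

\section{Conclusion}
For independent runtimes, waiting for $K$ blocks from $W$ workers attains the whole frontier of time, uploads and downloads up to constants. Against a scheduler that foresees arbitrary speeds, a logarithmic communication overhead is necessary and sufficient in the regime of Theorem~\ref{t2}.

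These are worst-case results in high dimension, and the constants have not been optimized. The lower bound of Theorem~\ref{t1} also applies to any heterogeneous-data class that contains the homogeneous one, but we have not proved a matching upper bound there. Message latency and compression are further directions.

\onecolumn
\appendices

\section{A Clock That Every Accurate Protocol Must Advance}
In Lemmas~\ref{hard} and~\ref{conv}, $n$ and $b$ are arbitrary positive integers. An agent \emph{knows} a completed job if the job is its own, or if a sequence of messages after the completion leads from the job's worker to the agent. Probes are ignored. The \emph{$b$-clock} of an agent is the least $k\ge0$ such that it knows fewer than $b$ jobs of stamp $k$. The \emph{stamp} of a job is the clock of its worker when the job starts. Clocks never decrease, and they have three properties.
\begin{itemize}
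\item[(C1)] An agent with clock $k$ knows no job of stamp greater than $k$. Indeed, whoever knows a job also knows everything its worker knew when the job started.
\item[(C2)] An agent that knows $b$ jobs with stamps at least $k$ has clock at least $k+1$. This follows from (C1) and the definition.
\item[(C3)] If an agent's $b$-clock is at least $pk$, its $pb$-clock is at least $k$. To see this, use induction on $k$. An agent with $b$-clock at least $p(k+1)$ knows $pb$ jobs with $b$-stamps at least $pk$. Their $pb$-stamps are at least $k$, and (C2) applies.
\end{itemize}

Define
\[
e(n,b)=\min\Big\{\frac{L\Delta}{n},\frac{\sigma^2}{b}\Big\}\ \ \text{(nonconvex)},\qquad
e(n,b)=\min\Big\{\frac{LR^2}{n^2},\frac{\sigma R}{\sqrt{nb}}\Big\}\ \ \text{(convex)},
\]
where the second entry is omitted if $b=1$. We need the following tool for schedules that depend on the gradients, so we prove it in full.

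\begin{lemma}\label{hard}
There is a universal $c_1\in(0,1]$ such that, for every protocol and every distribution of runtimes or profiles, some instance has the following property. Outside an event of probability $1/8$, if the final $b$-clock of the PS is less than $n$, then the output has error at least $c_1e(n,b)$.
\end{lemma}

We set $c_0=(c_1/8)^2$. The values \eqref{nb1} and \eqref{nb2} then satisfy $c_1e(n,b)\ge8\epsilon$. By Markov's inequality, on this instance every $\epsilon$-accurate protocol under consideration satisfies
\begin{equation}
\PP(\text{the $b$-clock of the PS reaches }n)\ge3/4.
\label{reach}
\end{equation}

\begin{proof}
Take orthonormal vectors $\bt_{k,a}\in\mathbb R^d$, arranged in layers $k=0,\dots,n-1$ of $s$ vectors each. We will construct $F$ and an oracle with the following two properties.
\begin{itemize}
\item[(P1)] Each reply has a label in a finite set independent of $d$. The label specifies a set of \emph{exposed} indices, and a formula for the reply in terms of $\w$ and the exposed vectors only.
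\item[(P2)] There is $\eta>0$, independent of $d$, such that the following holds for all $r<n$. Let $\mathcal I$ be a set of indices in layers at most $r$, with fewer than $b$ in layer $r$. Suppose that $|\langle\bt_{k,a},\w\rangle|\le\eta\|\w\|$ for all $(k,a)\notin\mathcal I$. Then a reply at $\w$ exposes at most one index in layer $r$ and none in later layers. Moreover, $\w$ has error at least $c_1e(n,b)$.
\end{itemize}

\emph{Step 1: (P1) and (P2) suffice.} Choose the orthonormal system uniformly at random. Fix the seed and the runtimes, jointly denoted by $\omega$. Fix also a string of control bits and a sequence of labels. These data determine the schedule. Through the formulas in (P1), they also determine every query and the output as functions of the vectors.

Consider one such point $\w$, and let $\mathcal I$ be the set of indices exposed by the jobs known when $\w$ is chosen. Knowledge is transitive, so $\w$ depends only on the vectors indexed by $\mathcal I$. Given those vectors, each other vector is uniform on the unit sphere of their orthogonal complement. It therefore violates the inequality in (P2) with probability at most $2e^{-(d-ns)\eta^2/2}$. The number of control strings, label sequences, points and indices is bounded independently of $d$. For large $d$, a union bound shows that all the inequalities hold with probability at least $7/8$. By Fubini's theorem, we can fix the vectors so that this happens with probability at least $7/8$ over $\omega$.

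For such $\omega$, we claim that a job of stamp $r<n$ exposes at most one index in layer $r$ and none in later layers. Use induction on the order in which jobs start. By (C1) and the definition of the clock, the worker knows fewer than $b$ jobs of stamp $r$ and none of larger stamp. By induction, its set $\mathcal I$ is as in (P2), which proves the claim. The same argument applies to the output when the PS has clock less than $n$, and gives the error bound.

\emph{Step 2: the nonconvex instance.} In this step $C$ denotes a universal constant that may change. Let $s=4b-3$ and put
\[
\z_k=(\langle\bt_{k,a},\w\rangle)_{a\le s},\qquad
\mathbf e_k=(s^{-1/2}\mathbf 1-\z_k)_+,\qquad \rho_k=\|\mathbf e_k\|,\qquad\rho_{-1}=0.
\]
Fix smooth nonincreasing functions $\chi$ and $\Psi$ on $[0,\infty)$. We require $\chi=1$ on $[0,1/2]$ and $\chi=0$ on $[3/4,\infty)$. We require $\Psi$ to be constant on $[0,1/4]$ and zero on $[3,\infty)$, with $|\Psi'|\le1$ everywhere and $\Psi'=-1$ on $[1/2,2]$. Thus $0\le\Psi\le3$. Define
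\[
h(\w)=-\sum_{k=0}^{n-1}\chi(\rho_{k-1})\Psi(\rho_k),\qquad
f(\w)=\chi(\|\w\|/D)\,h(\w)+\tfrac12\|\w\|^2 .
\]
The gradient of $\chi(\rho_k)$ in $\z_k$ is minus the gradient of the smooth radial function $\chi(\|\cdot\|)$ at $\mathbf e_k$. It is therefore bounded and Lipschitz with universal constants, and the same holds for $\Psi(\rho_k)$. Each layer occurs in at most two summands. Hence $-3n\le h\le0$, $\|\nabla h\|\le C\sqrt n$, and $\nabla h$ is $C$-Lipschitz.

Take $D$ to be a large universal multiple of $\sqrt n$. Then $\nabla f$ is $L_0$-Lipschitz for a universal $L_0$, and $f(\mathbf0)-\inf f\le3n$. For $\|\w\|\ge D/2$ we also have
\[
\|\nabla f(\w)\|\ge D/2-C\sqrt n-Cn/D\ge1/2.
\]
Suppose instead that $\|\w\|<D/2$ and that some $\rho_k>1/2$. Take the first such $k$, and move $\z_k$ in the unit direction $\mathbf u=\mathbf e_k/\rho_k$. This decreases $\rho_k$ at unit rate, and $\langle\z_k,\mathbf u\rangle\le1-\rho_k$. The directional derivative of $f$ is thus at most $\Psi'(\rho_k)+1-\rho_k\le-1/2$. Consequently,
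\begin{equation}
\|\nabla f(\w)\|\ge1/2\quad\text{if }\|\w\|\ge D/2\text{ or some }\rho_k>1/2.
\label{large}
\end{equation}

If $\|\w\|\ge D$, the oracle returns $\nabla f(\w)=\w$ and exposes nothing. Otherwise, let $k\le n$ be the least index such that $\rho_l\ge3/4$ for all $k\le l<n$. The summands of $h$ after the $k$th vanish together with their gradients, so
\[
\nabla f(\w)=\mathbf p+\Psi(\rho_k)\,\mathbf q-\sum_a\alpha_a\bt_{k,a}.
\]
Here $\mathbf p$ and $\mathbf q=-\nabla[\chi(\|\w\|/D)\chi(\rho_{k-1})]$ depend only on $\w$ and the layers before $k$. We have $\|\mathbf q\|\le C$, $\alpha_a\ge0$ and $\sum_a\alpha_a^2\le1$. When $k=n$, only $\mathbf p$ is present.

For $b=1$, return the exact gradient, with label $k$, exposing the layers up to $k$. For $b\ge2$, replace $\Psi(\rho_k)$ by $3\zeta$, where $\zeta$ is Bernoulli with mean $\Psi(\rho_k)/3$. Replace the last sum by $\sqrt s\,\bt_{k,a}$ with probability $\alpha_a/\sqrt s$, and by zero with the remaining probability. This reply is unbiased and lies within $C\sqrt b$ of the gradient. Its label records $k$, $\zeta$ and the sampled index. It exposes that index and the layers before $k$. This gives (P1).

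Let $\eta=1/(10D\sqrt s)$, and assume the hypothesis of (P2) with $\|\w\|<D$. In each layer $l\ge r$, at least $3s/4$ coordinates of $\z_l$ are at most $0.1/\sqrt s$. Hence $\rho_l\ge0.9\sqrt{3/4}>3/4$, so $k\le r$, as (P2) requires. Finally, set
\[
F(\w)=\frac{L_0G^2}{L}\,f\Big(\frac{L\w}{L_0G}\Big),\qquad
G^2=\min\Big\{\frac{L\Delta}{3L_0n},\frac{\sigma^2}{C^2b}\Big\},
\]
omitting the second entry if $b=1$, and scale the oracle accordingly. The instance lies in the class. By \eqref{large}, the error in (P2) is at least $G^2/4$.

\emph{Step 3: the convex instance.} Let $s=2b-1$ and $\Lambda=L/7$, and put
\[
G=\min\Big\{\frac{\Lambda R\sqrt b}{34n^{3/2}},\frac\sigma3\Big\},\qquad
\delta=\frac{2G}{b\Lambda},\qquad G_0=\frac{G}{\sqrt{ns}},\qquad\nu=\frac{3G_0}{R},\qquad \beta=\frac{2G}{\Lambda},
\]
again omitting the second entry if $b=1$. Then $nG\delta\le G_0R/12$ and $\nu\le\Lambda$. Let $\mathbf y(\w)$ have coordinates
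\[
y_{k,a}=\langle\bt_{k,a},\w\rangle-k\delta,\qquad
y_*=2\sqrt{\|\w\|^2+\beta^2}-2\beta-3R,
\]
and define
\[
F(\w)=\phi(\mathbf y(\w))+\frac\nu2\|\w\|^2,\qquad
\phi(\mathbf y)=\max_{\boldsymbol\alpha\ge0,\ \sum_\iota\alpha_\iota=G}\Big\{\langle\boldsymbol\alpha,\mathbf y\rangle-\frac{\|\boldsymbol\alpha\|^2}{2\Lambda}\Big\}.
\]
The function $\phi$ is convex, nondecreasing and $\Lambda$-smooth. Its gradient is the maximizer $\alpha_\iota=\Lambda(y_\iota-\xi)_+$, where $\xi$ makes the weights sum to $G$. The map $\mathbf y$ is $\sqrt5$-Lipschitz with convex coordinates, and $\nabla y_*$ is $(2/\beta)$-Lipschitz. Thus $F$ is convex, with smoothness constant at most $5\Lambda+2G/\beta+\nu\le L$.

At the point $-\frac{R}{3\sqrt{ns}}\sum_{k,a}\bt_{k,a}$, every coordinate of $\mathbf y$ is at most $-R/(3\sqrt{ns})$. Hence $\inf F\le-G_0R/6$. Uniform weights on the indices $(k,a)$ give
\[
F(\w)\ge-G_0\|\w\|-nG\delta+\nu\|\w\|^2/2,
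\]
which is positive for $\|\w\|\ge R$. So the minimizer has norm at most $R$.

For $b\ge2$, the oracle returns $\nu\w+G\nabla y_\iota(\w)$ with probability $\alpha_\iota/G$, with label $\iota$. This reply is unbiased and lies within $3G\le\sigma$ of the gradient. For $b=1$, it returns the exact gradient, labeled by the support of $\boldsymbol\alpha$. The values $y_\iota$ on that support determine $\boldsymbol\alpha$. In both cases the exposed indices are those in the label other than $*$, so (P1) holds.

Let $D=2\beta+3R+G/\Lambda$ and $\eta=\delta/(4D)$. If $\|\w\|\ge D$, then $y_*\ge\|\w\|+G/\Lambda$. All the weight is then on $*$, so nothing is exposed and $F(\w)\ge0$. Otherwise, under the hypothesis of (P2), at least $b$ coordinates in layer $r$ are at least $-r\delta-\delta/4$. Their weights sum to at most $G$, so
\[
\xi\ge-r\delta-\delta/4-G/(b\Lambda)=-(r+1)\delta+\delta/4.
\]
All later layers therefore have weight zero. At most one index of layer $r$ is exposed, since $s=1$ when $b=1$. Uniform weights on those $b$ coordinates give $F(\w)\ge-(r+\frac12)G\delta\ge-G_0R/12$. In both cases the error is at least $G_0R/12$, which is at least a universal multiple of $e(n,b)$.
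\end{proof}

\section{From an Arbitrary Protocol to One Synchronous Round}
Given positive integers $b$ and $K_0$, put
\[
U=\lceil b/(2K_0)\rceil,\qquad K=\lceil b/(2U)\rceil,\qquad \psi(N)=\min\{1,\lfloor N/U\rfloor/K\}.
\]
Thus $\psi(N)$ is the fraction of a round supplied by a worker that completes $N$ jobs. Suppose that at most $K_0$ nonnegative integers $N_i$ sum to at least $b$. Then $\sum_i\lfloor N_i/U\rfloor\ge(b-K_0(U-1))/U\ge b/(2U)$, and hence
\begin{equation}
\sum_i\psi(N_i)\ge1.
\label{cover}
\end{equation}
In particular $\psi(b)=1$, so $b/2\le KU\le b$. We also have $\min\{K_0,b\}/2\le K\le K_0$.

\begin{lemma}\label{conv}
Let $W_0$ be a positive integer, let $T_0>0$, and set $t=24T_0/n$. Assume the following.
\begin{enumerate}
\item With probability at least $1/4$, the $b$-clock of the PS reaches $n$ by time $T_0$, after at most $nK_0/4$ uploads and $nW_0/2$ downloads.
\item Whenever worker $i$ starts a job, the number $N$ of jobs that it completes within the next $t$ time units satisfies $\E[\psi(N)\mid\text{history}]\le y_i$.
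\end{enumerate}
Then the $\min\{W_0,M\}$ largest of the numbers $y_i$ sum to at least $1/104$.
\end{lemma}

The difficulty is that a worker can advance its clock for a long time without communicating. We charge such progress to an earlier download.

\begin{proof}
We may assume that every $y_i\le1/8$, since otherwise the claim is immediate. Stop the protocol before it exceeds $nW_0/2$ downloads. Both assumptions remain valid.

\emph{Step 1: fresh pairs.} For $k<n$, call $(i,k)$ \emph{fresh} if worker $i$ starts a job of stamp $k$ and, before its first such job, has downloaded while the PS had clock $k-1$ or $k$. The \emph{origin} of the pair is the start of that first job. Freshness is determined by the history at the origin.

Each download accounts for at most two fresh pairs, and each worker has at most $n$. So if $nx_i$ is the expected number of fresh pairs of worker $i$, then
\begin{equation}
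0\le x_i\le1,\qquad\sum_ix_i\le W_0.
\label{mass}
\end{equation}

Suppose that worker $i$ starts a job of stamp $k$, but $(i,k)$ is not fresh. Before its first such job, it has downloaded at least once, and only while the PS had clock at most $k-2$. Thus $k\ge2$. By (C1), it has received no job of stamp $k-1$, so it has completed $b$ of them itself. Repeating this argument downward gives an $l\ge1$ such that
\begin{equation}
(i,k-l)\text{ is fresh, and $i$ completes at least $lb$ jobs between that origin and its first job of stamp }k.
\label{solo}
\end{equation}

\emph{Step 2: good levels.} Work on the event in assumption 1. Let $\tau_k$ be the time at which the PS clock first becomes at least $k$, with $\tau_{-1}=\tau_0=0$. The origin of a fresh pair $(i,k)$ is no earlier than $\tau_{k-1}$. Let $u_k$ be the number of uploads that find the PS with clock $k$. Call a level $k<n$ \emph{good} if
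\[
u_k<K_0\qquad\text{and}\qquad\tau_{k+1}-\tau_{k'}\le(k+1-k')\,t/6\quad\text{for all }0\le k'\le k.
\]
The second condition then also holds for $k'=-1$.

At most $n/4$ levels violate the first condition. For the second, take the largest violating level $k$ and a violating interval $[k',k]$, then repeat among the levels below $k'$. The resulting intervals are disjoint and cover all violating levels. Each takes more than $t/6$ time per level, so together they contain at most $6T_0/t=n/4$ levels. Hence at least $n/2$ levels are good.

The \emph{contributors} to level $k$ are the owners of the jobs of stamp $k$ that the PS knows when its clock first exceeds $k$. A job first reaches the PS through an upload by its owner. By (C1), an upload containing stamp $k$ raises the PS clock to at least $k$. So at most one such upload finds the clock below $k$, and there are at most $u_k+1$ contributors. A good level has at most $K_0$.

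\emph{Step 3: charging good levels to fresh pairs.} For a fresh pair $(i,k)$, let $N_{i,k}$ be the number of jobs that worker $i$ completes within time $t$ of the origin. Let $S_{i,k,l}$ be the event that it completes $lb$ jobs within time $lt/2$ of the origin.

Let $k$ be good. Suppose first that $(i,k)$ is fresh for every contributor $i$. All contributed jobs then lie in $[\tau_{k-1},\tau_{k+1}]$, an interval of length at most $t/3$. By \eqref{cover}, the values $\psi(N_{i,k})$ of the contributors sum to at least one.

Otherwise, \eqref{solo} holds for some contributor $i$ and some $l\ge1$. Those $lb$ jobs lie in $[\tau_{k-l-1},\tau_{k+1}]$, an interval of length at most $(l+2)t/6\le lt/2$. So $S_{i,k-l,l}$ occurs. Different levels $k$ give different triples $(i,k-l,l)$. On the event in assumption 1, we conclude that
\begin{equation}
\frac n2\le\sum_{(i,k)\text{ fresh}}\Big(\psi(N_{i,k})+\sum_{l\ge1}\mathbf 1\{S_{i,k,l}\}\Big).
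\label{charge}
\end{equation}

\emph{Step 4: expectations.} Condition on the history at the origin of a fresh pair. By assumption 2, $\psi(N_{i,k})$ has mean at most $y_i$. Divide the worker's subsequent activity into consecutive groups of $b$ completions, each beginning at a job start. Since $\psi(b)=1$, each group lasts at most $t$ with probability at most $y_i$, conditionally on the history at its beginning. On $S_{i,k,l}$, at least $\lceil l/2\rceil$ of the first $l$ groups last at most $t$. A union bound over the choice of these groups gives
\[
\sum_{l\ge1}\PP(S_{i,k,l}\mid\text{history})\le\sum_{l\ge1}2^ly_i^{\lceil l/2\rceil}=\frac{6y_i}{1-4y_i}\le12y_i.
\]
Since \eqref{charge} holds with probability at least $1/4$, taking expectations yields $n/8\le13n\sum_ix_iy_i$. By \eqref{mass}, $\sum_ix_iy_i$ is at most the sum of the $\min\{W_0,M\}$ largest $y_i$.
\end{proof}

\section{Proofs of Theorem~\ref{t1} and Corollary~\ref{c1}}
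Use the parameters \eqref{param}, so that Appendix B applies with $pb$ in place of $b$. Let $y_i(t)$ be the supremum of $\E\psi(N)$ over timeout policies, where $N$ is the number of jobs that worker $i$ completes in $[0,t]$.

\begin{lemma}\label{slot}
If some $W$ workers satisfy $\sum_iy_i(t)\ge1/104$, then $t^\star\le212\,t$.
\end{lemma}
\begin{proof}
Choose policies with $\sum_i\E\psi(N_i)\ge1/105$, and restart them in consecutive slots of length $t$. For each slot let $X=\min\{1,\sum_i\psi(N_i)\}$. These variables are i.i.d. Since the workers are independent,
\[
\E X\ge1-\prod_i\big(1-\E\psi(N_i)\big)\ge1-e^{-1/105}\ge1/106.
\]
Once the values of $X$ sum to at least one, $K$ blocks are complete. When this first happens, the sum is at most two. By Wald's identity, the expected number of slots is at most $212$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{t1}]
\emph{Part 1.} Let the protocol have time at most $T$, and take the instance of Lemma~\ref{hard}. Combine \eqref{reach}, (C3) and three applications of Markov's inequality. With probability at least $3/8$, the $pb$-clock of the PS reaches $n_1$ by time $8T$, after at most $8C_u$ uploads and $8C_d$ downloads. This is assumption 1 of Lemma~\ref{conv}, with $(n_1,pb)$ in place of $(n,b)$, with $T_0=8T$ and with $W_0=\lceil16C_d/n_1\rceil$. Here $t=192T/n_1$.

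Assumption 2 holds with $y_i=y_i(t)$. Indeed, when worker $i$ starts a job, condition on the history and on all randomness except the durations of this job and of the worker's later jobs. Those durations are still i.i.d. with law $\mathcal P_i$. The protocol learns about them only through completions, so the worker now follows a deterministic timeout policy. Lemmas~\ref{conv} and~\ref{slot} give $t^\star\le212\cdot192\,T/n_1\le41000\,T/n_1$.

\emph{Part 2.} Choose workers and policies with expected round duration at most $t$. Set $H=\max\{1,\lfloor p/2\rfloor\}$ and $J=6\gamma n_1$. The time is at most $6\gamma n_1t$.

If $p=1$, the scheme takes $6\gamma n$ steps with batch size $KU\ge b/2$. If $p\ge2$, then $n_1\ge32C_u$, so $K_0=K=1$ and $U=\lceil pb/2\rceil\ge Hb$. The batch size is then at least $b$, and the number of steps is
\[
JH\ge6\gamma\cdot\frac n{2p}\cdot\frac p3=\gamma n.
\]
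In both cases (B) gives $\epsilon$-accuracy.

Since $p\ge n/(64C_u)$, we have $n_1\le64C_u$ and $n_1K\le n_1K_0\le96C_u$. So there are at most $576\gamma C_u$ uploads. If $W\ge2$, then $n_1W\le32C_d$, so there are at most $192\gamma C_d$ downloads. If $W=1$, there is one download.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{c1}]
Since $n_1KU\asymp nb$, \eqref{expo} is equivalent to
\begin{equation}
t^\star\asymp\mu U\max\{K/W,\;(K/W)^{1/U}\}.
\label{round}
\end{equation}
By memorylessness, under any timeout policy the completions of a worker by time $\mu x$ are dominated by a Poisson variable $N$ with mean $x$. Let $\mu x$ be twice the expected round duration. By Markov's inequality,
\[
\frac K2\le W\,\E\lfloor N/U\rfloor\le W\min\Big\{\frac xU,\ \E\binom NU\Big\}\le W\min\Big\{\frac xU,\Big(\frac{ex}U\Big)^U\Big\}.
\]
This proves the lower bound in \eqref{round}.

Without timeouts, completions occur at total rate $W/\mu$, and the round is over after $(K+W)U$ of them. Hence $t^\star\le\mu U(1+K/W)$, which suffices if $(K/W)^{1/U}\ge1/2$. Otherwise put $t=2\mu U(K/W)^{1/U}\le\mu U$. A worker completes $U$ jobs by time $t$ with probability at least $(1-e^{-t/(\mu U)})^U\ge K/W$. Thus $y_i(t)\ge1/W$, and Lemma~\ref{slot} gives the upper bound.

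Now let $b\ge M$. If $W\le K$, the denominator in \eqref{expo} is $W$. If $W>K$, then $U\ge W/(2K)$, so $1\le(W/K)^{1/U}\le e^{2/e}$. The denominator is therefore of order
\[
\min\{W,K\}\asymp\min\{W,K_0\}\asymp\min\{M,1+C_u/n,1+C_d/n\}.
\]
This expression changes only by a constant factor when the budgets are divided by a constant. The slack in part 2 of Theorem~\ref{t1} can thus be removed by starting from smaller budgets. If a budget is too small to divide, a single worker attains \eqref{simple} with one download and one upload.
\end{proof}

\section{Proof of Theorem~\ref{t2}}

\emph{Part 1.} Run BlockSyn on all $M$ workers, without timeouts, and with
\[
H=1,\qquad J=\lceil n/2\rceil,\qquad U=\Big\lfloor\frac b{16\lambda\kappa}\Big\rfloor\ge1,\qquad K=\Big\lceil\frac b{2U}\Big\rceil\le16\lambda\kappa.
\]
Let $r=(M/\kappa)^{1/\lambda}$. In every round, each worker independently draws $\ell_i\in\{0,\dots,\lambda\}$, with $\PP(\ell_i=a)$ proportional to $r^a$. There are at most $JK\le16\lambda\kappa n$ uploads. By (B), the expected error after $J$ rounds is at most $\gamma\epsilon$.

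\emph{The deadline is met.} Fix a feasible profile and a protocol that witnesses its feasibility. By \eqref{reach} and Markov's inequality, that protocol has an execution in which the PS clock reaches $n$ by time $T$, with at most $2\kappa n$ uploads.

Divide this execution into consecutive windows $k=0,\dots,n-1$. Window $k$ ends with the first event at which some agent reaches clock $k+1$. That agent knows $b$ jobs of stamp $k$, all started and completed within the window. Each belongs to the agent itself or to a worker that uploaded within the window. At least $\lceil n/2\rceil$ windows contain fewer than $4\kappa$ uploads. In each of these \emph{selected} windows, at most $4\kappa$ workers start and complete numbers $N_i$ of jobs with $\sum_iN_i\ge b$.

Suppose that a round of BlockSyn begins no later than a selected window. Its workers compute without interruption. If the round continued to the end of the window, worker $i$ would have completed at least $N_i$ jobs, counting its warm-up. The number of acknowledgments would then be at least
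\[
\sum_i\big(\lfloor N_i/U\rfloor-\lambda\big)\ge\frac bU-4\kappa(\lambda+1)\ge\frac b{2U},
\]
and hence at least $K$. So the round ends no later than the window. By induction over the selected windows, all $J$ rounds end by time $T$.

\emph{Downloads.} Condition on the starting time of a round. The time at which worker $i$ would finish its $a$th block, counting warm-up blocks, is determined by the profile. Break ties by worker index. For $1\le a\le\lambda$, let $E_{i,a}$ be the event that this time is finite and that the other workers would send fewer than $K$ acknowledgments before it. This event is independent of $\ell_i$.

Worker $i$ downloads at the end of its $a$th block exactly when $\ell_i=a$ and $E_{i,a}$ occurs. It sends its first acknowledgment at that moment exactly when $\ell_i=a-1$ and $E_{i,a}$ occurs. The first probability is $r$ times the second. A round has at most $K$ first acknowledgments. Summing over $i$ and $a$ gives
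\[
\E[\text{downloads in the round}]\le M\,\PP(\ell_i=0)+rK\le Mr^{-\lambda}+rK=\kappa+rK\le17\lambda\kappa r.
\]
Since $J\le n$, part 1 follows.

\medskip
\emph{Part 2.} Below, $c'$ denotes a positive constant that depends only on $A$ and may change. We take $c$ sufficiently small in terms of $A$. Rescale time so that $T=2\gamma n$, and call the unit time intervals \emph{phases}.

\emph{A random profile.} Put $\kappa'=\lfloor\kappa/\gamma\rfloor$ and $u=\lceil b/(\kappa'g)\rceil\le4\gamma b/(\kappa g)$. For each worker and each phase, independently draw $Y\in\{0,\dots,g\}$ with $\PP(Y\ge a)=2^{-a}$ for $0\le a\le g$. The worker has speed $gu$ during the first $Y/g$ time units of the phase, and speed zero afterwards. It thus receives $Y$ chunks of work, each worth $u$ jobs. All speeds are zero after time $T$.

In each phase, the number of workers with $Y=g$ is binomial with mean at least $\kappa\ge2\kappa'$. By the Chernoff bound, it is less than $\kappa'$ with probability at most $e^{-\kappa/8}$. By Markov's inequality, with probability at least $1-2e^{-\kappa/8}\ge7/8$, at least $\gamma n$ phases have $\kappa'$ such workers. A protocol that knows the profile can use each of $\gamma n$ such phases for one step with batch size $\kappa'gu\ge b$. Each step costs $\kappa'$ downloads and $\kappa'$ uploads. By (B), the profile is feasible with probability at least $7/8$.

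\emph{Progress of a competitive protocol.} Consider an $A$-competitive protocol with at most $\lambda\kappa n$ uploads and $C_d$ downloads. Put $n'=\lfloor n/A\rfloor$ and $b'=\lfloor b/A^2\rfloor$, so that $c_1e(n',b')\ge8A\epsilon$. Take the instance of Lemma~\ref{hard} for $(n',b')$ and the random profile. Each of the following five events has probability at most $1/8$:
\begin{itemize}
\item the profile is infeasible;
\item the exceptional event of Lemma~\ref{hard} occurs;
\item the profile is feasible and the error is at least $8A\epsilon$;
\item the profile is feasible and there are more than $8\lambda\kappa n$ uploads;
\item the profile is feasible and there are more than $8C_d$ downloads.
\end{itemize}
Hence assumption 1 of Lemma~\ref{conv} holds for $(n',b')$ with
\[
T_0=T,\qquad K_0=\lceil32\lambda\kappa n/n'\rceil\le64A\lambda\kappa,\qquad W_0=\lceil16C_d/n'\rceil.
\]
Since $b\ge16\kappa g$ and $\lambda\le cg$, we have $b'\ge2K_0$. The quantities in that lemma therefore satisfy
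\[
t\le96\gamma A,\qquad K\ge K_0/2\ge16\lambda\kappa,\qquad
\frac Uu\ge\frac{g}{1024\gamma A^3\lambda}\ge1.
\]

\emph{Long runs cannot be predicted.} Within a phase, each further chunk arrives with conditional probability at most $1/2$, and different phases are independent. Given any history, the work available to a worker during the next $t$ time units is therefore stochastically dominated by $uZ$. Here $Z-1$ is a sum of $96\gamma A+1$ independent variables, each equal to $a\ge0$ with probability $2^{-a-1}$. In particular, $\E(3/2)^Z=\frac32\,2^{96\gamma A+1}$. It follows that
\[
\E[\psi(N)\mid\text{history}]\le\frac1K\sum_{l\ge1}\PP(Z\ge lU/u)\le\frac{3\,\E(3/2)^Z}{K}\Big(\frac23\Big)^{U/u}.
\]
Lemma~\ref{conv} now gives
\[
W_0\ge c'K(3/2)^{U/u}\ge c'\lambda\kappa\,(M/\kappa)^{c'/\lambda}.
\]
Since $\kappa\ge1/c$, we have $W_0\ge2$. Thus $C_d\ge n'W_0/32\ge nW_0/(64A)$, which proves part 2.\hfill$\square$

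\end{document}
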